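# THE POLYNOMIAL-TIME MINIMAX RATE FOR LEARNING A RELU REWARD FROM PREFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax rates for ReLU reward heads do not account for the cost of finding the right activation patterns. We determine this cost for a single neuron with bounded rewards and arbitrary $d$-dimensional representations, and find that it depends on which responses are compared. Suppose $n_{\mathrm w}$ Bradley–Terry comparisons pair two responses to one prompt, and $n_{\mathrm c}$ pair responses to independent prompts. With unlimited computation, the squared error in reward differences is at most of order $d/(n_{\mathrm w}+n_{\mathrm c})$, up to a logarithm. For polynomial sample sizes, and under the standard learning-with-errors assumption, we show that the optimal polynomial-time rate is $\min\{1,\sqrt{d/n_{\mathrm c}}\}$ up to subpolynomial factors. It does not depend on $n_{\mathrm w}$. In particular, no efficient estimator, convex or otherwise, has a polynomial worst-case rate from the within-prompt data normally collected for reward modeling. The matching upper bound is unconditional and depends only logarithmically on the weight norm. We also prove unconditionally that efficient statistical query algorithms using within-prompt comparisons can be essentially no better than the zero predictor.

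## 1 INTRODUCTION

Reward models for language-model alignment are usually trained on judgments between two responses to a common prompt (Ouyang et al., 2022). For a reward that is linear in a fixed representation, maximum likelihood is a convex problem and has a parametric error rate (Zhu et al., 2023). Anonymous (2027) extend this theory to two-layer ReLU heads through the convex reformulation of Pilanci & Ergen (2020). Under restricted eigenvalue conditions, they attain the minimax rate over a retained collection of activation patterns. Their reward class bounds the reward differences and leaves the weights unrestricted. The guarantee requires the retained patterns to represent or approximate the reward, however, and the full collection is exponentially large. Whether any efficient estimator can approach the minimax rate over the full class remains open.

Known computational results do not settle this. A single ReLU can be learned efficiently from noisy numerical ratings, with error bounds polynomial in its weight norm (Kalai & Sastry, 2009; Kakade et al., 2011). Fitting two ReLUs is NP-hard, but this restricts only algorithms that return a network of that size (Goel et al., 2021). Superpolynomial lower bounds for unrestricted learners have used misspecified labels (Goel et al., 2017) or growing width (Daniely & Vardi, 2021; Li et al., 2024). The closest result is a statistical query lower bound of Diakonikolas et al. (2025) for noisy three-class linear classification. There, one class has labels distributed as a mixture of those of the other two. Pairs of inactive responses play that role here.

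The choice of comparisons has mainly been studied for its statistical effects (Shah et al., 2016; Pukdee et al., 2026), as has the choice between pointwise and pairwise losses (Lee et al., 2026). Sun et al. (2025) propose comparing responses to different prompts, because larger reward gaps give more reliable labels. We ask: *how accurately can a ReLU reward be estimated from comparisons in polynomial time, and does the answer depend on how responses are paired?*

We answer this question for one neuron. Our lower bound applies to every polynomial-time estimator, and hence also to every reward class containing one neuron. It shows that polynomially many within-prompt comparisons cannot improve the worst-case rate, even when the only goal is to predict within-prompt reward differences. We then construct an estimator that matches this bound from cross-prompt comparisons alone. With $n\ge d$ comparisons of one kind and $n$ polynomial in $d$, the errors are as follows, up to factors $d^{o(1)}$.

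| Comparisons | Achievable with unlimited computation | Optimal in polynomial time |
|---|---|---|
| Within prompts | $d/n$ | $1$ |
| Across prompts | $d/n$ | $\sqrt{d/n}$ |

## 2 PREFERENCE LEARNING WITHIN AND ACROSS PROMPTS

### 2.1 Preference model and reward class

An instance consists of a prompt distribution, a response distribution for each prompt, a representation $x\in\mathbb R^d$ of each prompt–response pair, and a reward

$$r^\star(x)=(w^{\star\top}x)_+ .$$

Let $\mathcal I(d,B,M)$, for $B,M\ge1$, be the set of instances with $\|w^\star\|_2\le B$ and with $\|x\|_2\le1$ and $r^\star(x)\le M$ almost surely. The distributions are unknown and otherwise arbitrary.

A comparison $(x,x',Y)$ follows the Bradley–Terry model

$$\mathbb P(Y=y\mid x,x')=\sigma\big(y\,\eta^\star(x,x')\big),\qquad y\in\{-1,+1\},$$

where $\sigma$ is the sigmoid, $\eta^\star=\Delta r^\star$, and $\Delta r(x,x')=r(x)-r(x')$. A *within-prompt* comparison draws one prompt and two independent responses to it. A *cross-prompt* comparison draws two independent prompts and one response to each. We observe $n_{\mathrm w}$ independent comparisons of the first kind and $n_{\mathrm c}$ of the second, and write $n=n_{\mathrm w}+n_{\mathrm c}$.

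An estimator returns a function $\widehat\eta(x,x')$ of any form. Its risk is

$$\mathcal R(\widehat\eta)=\mathbb E\big[\{\widehat\eta(x,x')-\eta^\star(x,x')\}^2\big],$$

where $(x,x')$ is a fresh within-prompt pair. The estimator is *efficient* if training and evaluation take time polynomial in $(n,d,\log B)$. Real numbers are handled to polynomially many bits, and we suppress the negligible rounding errors.

Let $\ell(t)=\log(1+e^{-t})$ and $\mu_M=\sigma(M)\sigma(-M)$. Constants $c,C$ are universal, and $c_M,C_M$ depend only on $M$.

### 2.2 Proposed estimator

The estimator uses $2N$ cross-prompt comparisons, where $N=\lfloor n_{\mathrm c}/2\rfloor$. Write $y=\mathbf 1\{Y=1\}$. Since $x'$ is independent of $x$,

$$\mathbb E[y\mid x]=\psi(r^\star(x)),\qquad \psi(\rho):=\mathbb E\,\sigma(\rho-r^\star(x')).\tag{1}$$

The link $\psi$ is unknown and satisfies $\psi'\ge\mu_M$ on $[0,M]$. The first stage produces a list $\mathcal W$ of candidate directions using three devices.

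- It tries every value $b$ on a grid as a guess for $\psi(0)$.
- It learns the inverse of $\psi$ online, as a function $\kappa_t$, with the kernel $k(p,p')=1+\min\{p,p'\}$.
- It maintains a log-concave distribution $\pi_t$ on weights. Each example either cuts off a constant fraction of $\pi_t$, using the constraint $r^\star\le M$, or tilts $\pi_t$ by a normalized residual.

For $u\le0$ let $G_t(u)=b$. For $u>0$ let $G_t(u)$ be the least $p\in[b,1]$ with $\kappa_t(p)\ge u$, or $1$ if there is none. Then $G_t$ is nondecreasing. Set $\lambda=\sqrt{d\log(2BN)/N}$. If $\lambda>1/90$, the estimator returns zero. Otherwise it runs Algorithm 1.

**Algorithm 1** Reward estimation from cross-prompt comparisons

1. For each $b\in\{1/N,2/N,\dots,1\}$, let $\pi_1$ be uniform on $\{\|w\|_2\le2B\}$ and let $\kappa_1=0$. For $t=1,\dots,N$:
   - Let $w_t$ be the mean of $\pi_t$, and add $w_t$ to $\mathcal W$.
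   - **Cut.** If $\pi_t\{w:w^\top x_t>M+1\}\ge1/8$, let $\pi_{t+1}$ be $\pi_t$ conditioned on $w^\top x_t\le M+1$. Set $\kappa_{t+1}=\kappa_t$.
   - **Tilt.** Otherwise put $u_t=w_t^\top x_t$, $p_t=G_t(u_t)$ and $S_t=M+1+(-u_t)_+$, and set
$$\pi_{t+1}(dw)\propto\exp\{\lambda(y_t-p_t)\,w^\top x_t/S_t\}\,\pi_t(dw),$$
$$\kappa_{t+1}=\kappa_t-N^{-1/2}\,\mathbf 1\{u_t>0\}\,(y_t-p_t)\,k(p_t,\cdot).$$
2. Let $\mathcal H$ consist of the functions $x\mapsto g(w^\top x)$ with $w\in\mathcal W$ and $g:\mathbb R\to[0,M]$ nondecreasing. Return $\Delta\widehat r$, where $\widehat r$ minimizes $N^{-1}\sum_{t=N+1}^{2N}\ell(Y_t\Delta r(x_t,x_t'))$ over $\mathcal H$.

The first stage draws on local-norm regret bounds (Abernethy et al., 2008), cutting planes computed by sampling (Bertsimas & Vempala, 2004), and calibration by root finding (Vovk et al., 2005). The combination works because a round without a cut certifies that $w^\top x_t$ has standard deviation $O(S_t)$ under $\pi_t$. This removes the polynomial dependence on $B$.

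### 2.3 Computation

Each $\pi_t$ has a log-linear density, with slope at most $N$, on an explicit convex body lying between the balls of radii $1$ and $2B$. Such a density can be sampled to total variation error $\delta$ in time polynomial in $(d,N,\log B,\log(1/\delta))$ (Lovász & Vempala, 2006). We replace the mean and the probability in step 1 by sample averages.

Log-concave distributions have exponential tails, so polynomially many draws ensure the following in all rounds, with probability at least $1-(BN)^{-3}$. The probability tested for a cut is accurate to $1/16$, and

$$|w_t^\top x-\mathbb E_{\pi_t}[w^\top x]|\le\lambda\,\mathrm{sd}_{\pi_t}(w^\top x)\qquad\text{for all }x.\tag{2}$$

The function $\kappa_t$ is piecewise linear, so $G_t$ can be evaluated directly. For each of the at most $N^2$ directions, step 2 is a convex program in the $2N$ fitted values. We solve it to accuracy $1/N$ and extend $g$ as a step function. The estimator is therefore efficient.

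## 3 THEORETICAL ANALYSIS

We first record that both kinds of comparison are useful when computation is unlimited. The proof is a standard covering argument.

**Proposition 1.** *There is an estimator with $\mathbb E\,\mathcal R(\widehat\eta)\le C_M\,d\log(3Bn)/n$ on every instance in $\mathcal I(d,B,M)$.*

### 3.1 Computational lower bound

Let $\chi_m$ be the distribution on $\mathbb Z$ with mass proportional to $e^{-j^2/(8m)}$. In learning with errors (LWE), a secret $s\sim\chi_m^{\otimes m}$ is drawn once. Each sample is $(a,\ a^\top s+e\bmod q)$, with $a$ uniform on $\mathbb Z_q^m$ and $e\sim\chi_m$. Let $n=n(m)$ be efficiently computable, with $(m+1)^2\le n\le2^{\sqrt m}$.

**Assumption 1** (LWE at scale $n$)**.** *For every constant $C$, with $q$ the power of two in $[n^C,2n^C)$, no randomized algorithm running in time polynomial in $n$ distinguishes LWE samples from uniform samples with advantage $1/2$ for all large $m$.*

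For $n$ polynomial in $m$, this is the standard LWE assumption. It follows from the quantum hardness of approximating worst-case lattice problems within polynomial factors (Regev, 2009; Applebaum et al., 2009; Peikert et al., 2017). For $n=\lceil2^{m^c}\rceil$ with small $c>0$, it is the usual subexponential version.

**Theorem 1** (Computational lower bound)**.** *Suppose Assumption 1 holds. Let $d,n_{\mathrm w},n_{\mathrm c}$ be efficiently computable functions of $m$ with $(m+1)^2\le d\le n=n_{\mathrm w}+n_{\mathrm c}$. Then every efficient estimator satisfies, for infinitely many $m$,*

$$\sup_{\mathcal I(d,n^8,1)}\mathbb E\,\mathcal R(\widehat\eta)\ \ge\ m^{-6}\min\Big\{1,\sqrt{d/n_{\mathrm c}}\Big\},$$

*where the minimum equals $1$ if $n_{\mathrm c}=0$.*

Fix any $\alpha>0$, take $d=m^k$ with an integer $k\ge\max\{3,6/\alpha\}$, and let $n\ge d$ be any polynomial in $d$. Standard LWE then gives the lower bound $d^{-\alpha}\min\{1,\sqrt{d/n_{\mathrm c}}\}$. For $n_{\mathrm c}=0$, this excludes every guarantee of the form $\mathrm{poly}(d,\log B)\,n^{-\gamma}$ with $\gamma>0$.

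In the hard instances, the neuron is active only on prompts in a thin hidden slab. One response wins on one side of the slab's midplane, and the other wins on the other side. Within-prompt signals therefore cancel unless the slab has been located very precisely. A cross-prompt comparison usually sets an active response against an inactive one, so its signal does not cancel.

Rejection sampling from LWE produces many parallel slabs (Bruna et al., 2021). Reductions for noisy halfspaces describe them with polynomials of growing degree (Diakonikolas et al., 2022; Tiegel, 2023). We instead divide each sample by its norm. This blurs every slab except the one through the origin, which one neuron on quadratic features can describe. The square root in Theorem 1 parallels a statistical query bound for halfspaces with random label noise (Diakonikolas et al., 2023).

The obstruction persists for the in-sample error studied by Anonymous (2027).

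**Corollary 1** (Fixed design)**.** *In the setting of Theorem 1, let $n_{\mathrm c}=0$. Consider any polynomial-time map from the design and labels to a vector $\widehat\eta\in\mathbb R^n$. For infinitely many $m$, there are a fixed design and a one-neuron reward with values in $[0,1]$ on that design such that*

$$\mathbb E\,\frac1n\sum_{i=1}^n(\widehat\eta_i-\eta_i^\star)^2\ge\frac1{2m^6}.$$

The corollary covers convex programs over polynomially many efficiently chosen activation patterns, even when the choice uses the labels.

### 3.2 Matching estimation upper bound

**Theorem 2** (Estimation upper bound)**.** *For $n_{\mathrm c}\ge2$, the efficient estimator of Section 2 satisfies, on every instance in $\mathcal I(d,B,M)$,*

$$\mathbb E\,\mathcal R(\Delta\widehat r)\le C_M\min\Big\{1,\sqrt{\frac{d\log(2Bn_{\mathrm c})}{n_{\mathrm c}}}\Big\}.$$

No eigenvalue, margin or smoothness condition is needed. Take $M=1$, $B=n^8$, and $n\ge d$ polynomial in $d$. Under standard LWE, Theorems 1 and 2 show that the rate $\min\{1,\sqrt{d/n_{\mathrm c}}\}$ is attainable up to a factor $O(\sqrt{\log d})$ and cannot be improved by any power of $d$.

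**Remark 1.** *Under subexponential LWE the separation is exponential. Take $d=(m+1)^2$, $n=\lceil2^{m^c}\rceil$ and $B=n^8$. Efficient estimators cannot guarantee risk below $d^{-3}$ from these $\exp(d^{\Omega(1)})$ within-prompt comparisons. Theorem 2 reaches that risk with $\mathrm{poly}(d)$ cross-prompt comparisons and $\mathrm{poly}(d)$ time.*

### 3.3 Unconditional lower bound for statistical queries

Theorem 1 leaves room for a slowly vanishing error. For statistical query algorithms, even a small constant error is out of reach. Such an algorithm adaptively chooses functions $\varphi(x,x',Y)\in[-1,1]$ and receives their expectations up to an adversarial error bounded by a given tolerance (Kearns, 1998).

**Theorem 3** (Constant error)**.** *There is $c>0$ such that the following holds for infinitely many $d$, with $B=\exp\{(\log d)^3\}$ and $Q=\exp\{c(\log d/\log\log d)^2\}$. Suppose an algorithm makes at most $Q$ statistical queries of tolerance $1/Q$ to the within-prompt distribution. Then, for some valid oracle, it has expected risk at least $0.49$ on an instance in $\mathcal I(d,B,1)$ on which the zero predictor has risk at most $0.5$.*

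On these instances, Theorem 2 reaches any fixed positive risk with $O(d\log^3d)$ cross-prompt comparisons.

## 4 CONCLUSION

For a one-neuron reward, both kinds of comparison give a nearly parametric statistical rate. Under LWE, only cross-prompt comparisons contribute to the worst-case polynomial-time rate, which is $\min\{1,\sqrt{d/n_{\mathrm c}}\}$ up to subpolynomial factors.

The results have three limitations. The lower bounds use constructed representations and large weights, so they do not determine the rate when $B$ is constant. The upper bound requires the Bradley–Terry model to hold across prompts, and it covers only one neuron. Finally, we have not optimized the estimator's running time or tested it empirically.

## A STANDARD FACTS AND PROOF OF PROPOSITION 1

**Lemma 1** (Lovász & Vempala, 2007, Section 5)**.** *Let $Z$ be a real log-concave random variable with mean $0$ and variance $1$. Its density is at most $1$ everywhere and at least $1/16$ on $[-1/9,1/9]$. Moreover, $\mathbb P(Z\ge0)\ge1/e$ and $\mathbb P(|Z|>t)\le e^{1-t}$.*

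The tail bound gives $\mathbb E|Z|^j\le e\,j!$. Hence

$$\mathbb E\,e^{aZ}\le1+2ea^2\le e^{6a^2}\qquad\text{for }|a|\le1/2.\tag{3}$$

Let $r$ take values in $[0,M]$. For either kind of comparison, Taylor's theorem gives

$$\frac{\mu_M}2\,\mathbb E(\Delta r-\eta^\star)^2\le\mathbb E\big[\ell(Y\Delta r)-\ell(Y\eta^\star)\big]\le\frac18\,\mathbb E(\Delta r-\eta^\star)^2.\tag{4}$$

By the law of total variance, the cross-prompt error dominates the risk:

$$\mathcal R(\Delta r)=2\,\mathbb E\,\mathrm{Var}(r-r^\star\mid\text{prompt})\le2\,\mathrm{Var}(r-r^\star)=\mathbb E_{\mathrm{cross}}(\Delta r-\eta^\star)^2.\tag{5}$$

*Proof of Proposition 1.* Take a $1/n$-net of the ball of radius $B$, of size at most $(3Bn)^d$. Minimize the empirical logistic loss over the rewards $\min\{(w^\top x)_+,M\}$ with $w$ in the net, using the larger of the two samples.

Each excess loss is bounded by $2M$. Since $\ell$ is $1$-Lipschitz, equation 4 bounds its second moment by $2/\mu_M$ times its mean. Apply Bernstein's inequality and a union bound. With probability $1-\delta$, every empirical excess loss differs from its mean by at most half that mean plus $C_M\{d\log(3Bn)+\log(1/\delta)\}/n$. Some candidate has mean excess loss at most $n^{-2}$. Integrating over $\delta$ and applying equations 4 and 5 proves the claim. □

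## B PROOFS OF THEOREM 1 AND COROLLARY 1

Throughout, $m$ is sufficiently large. Set

$$J=\Big\lfloor\frac d{(m+1)^2}\Big\rfloor,\qquad\varepsilon=m^{-2}\min\Big\{1,\sqrt{J/n_{\mathrm c}}\Big\},\qquad\beta=\frac\varepsilon n.$$

Then $\beta\ge m^{-2}n^{-3/2}\ge n^{-5/2}$. Call $s\in\mathbb Z^m$ *good* if $0<\|s\|_\infty\le m$.

### B.1 Construction and technical lemmas

Let $g$ be uniform on $[-1,1]^m$, and put $\rho=1/\|g\|_\infty$ and $\theta=\rho g$. By polar coordinates for the cube, $\theta$ and $\rho$ are independent, and $\rho$ has density $m\rho^{-m-1}$ on $[1,\infty)$. Let $f$ be the symmetric triangular density on $[1,1+2/m]$. It is at most $m$ and is $m^2$-Lipschitz.

Given $g$ and a number $z\in[-1/2,1/2)$, the *prompt sampler* does the following.

1. Keep the sample with probability $e^{-3}f(\rho)/(m\rho^{-m-1})$, which is at most $1$. Afterward $\rho$ has density $f$, while $\theta$ keeps its law and remains independent of $\rho$.
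2. Put $\zeta=\rho z$. Accept the prompt $\theta$ with probability $A(\zeta)=1/n+A_0(\zeta)$, where $A_0(u)=\frac12(1-|u|/(2\beta))_+$.

For a good $s$, the *noiseless input* is $z=s^\top g\bmod1$. Let $P_s$ be the resulting law of an accepted prompt, and write $T=s^\top\theta$. The response $v$ is uniform on $\{-1,+1\}$. Let $F(u)=(1-(u-1)^2)_+$, which is supported on $[0,2]$. Define

$$\text{true reward}=F(vT/\beta),\qquad\text{surrogate reward}=F(v\zeta/\beta).$$

The surrogate can be computed without knowing $s$.

**Lemma 2** (Accuracy of the surrogate)**.** *Use the noiseless input, and condition on $\theta$ and on acceptance. If $|T|<1/2$, then $\zeta=T$. If $|T|\ge1/2$, then both true rewards are zero and:*

*(a) $\mathbb P(|\zeta|\le2\beta)\le8m\varepsilon$;*

*(b) $|\mathbb E\,G(\zeta)|\le8\varepsilon/n$ for every odd $G$ supported on $[-2\beta,2\beta]$ with $|G|\le1$.*

*Proof.* We have $\zeta=T-k\rho$, where $k$ is the integer nearest to $T/\rho$. Since $\rho\ge1$, the first claim follows.

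Let $\varphi$ be supported on $[-2\beta,2\beta]$. Only the nearest integer can satisfy $|T-k\rho|\le2\beta$, so $\varphi(\zeta)=\sum_{k\in\mathbb Z}\varphi(T-k\rho)$. Averaging over $\rho\sim f$, before the acceptance in step 2, gives

$$\mathbb E[\varphi(\zeta)\mid\theta]=\varphi(T)+\int\varphi(u)H(T-u)\,du,\qquad H(t)=\sum_{k\ne0}\frac{f(t/k)}{|k|}.\tag{6}$$

The indices contributing to $H(t)$ have the sign of $t$ and satisfy $|t|/2\le|k|\le|t|$. The sum of $1/|k|$ over them is at most $2$. Thus $H\le2m$, and $H$ is $2m^2$-Lipschitz.

Now let $|T|\ge1/2$, so that $\varphi(T)=0$. The acceptance probability given $\theta$ is at least $1/n$. The probability in (a) is therefore at most $n\cdot4\beta\cdot2m=8m\varepsilon$. For (b), the function $AG$ is odd and integrates to zero. Hence

$$|\mathbb E\,G(\zeta)|\le n\Big|\int A(u)G(u)\{H(T-u)-H(T)\}\,du\Big|\le8nm^2\beta^2\le\frac{8\varepsilon}n.\qquad\square$$

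**Lemma 3** (Signal strength)**.** *For good $s$, a within-prompt pair under $P_s$ satisfies $V_s:=\mathbb E(\eta^\star)^2\ge c\,\varepsilon m^{-3/2}$.*

*Proof.* Probabilities in this proof refer to the original law of $g$. Since $s$ is a nonzero integer vector, $s^\top g$ has density at most $1/2$. Also $|s^\top g|\le|T|$, so $\mathbb EA_0(T)\le\beta$. By equation 6 and $\int A_0=\beta$, step 2 accepts with probability at most $1/n+\beta+2m\beta\le2/n$.

The variable $s^\top g$ is centered and log-concave, with standard deviation between $1/\sqrt3$ and $m^{3/2}$. Lemma 1 gives

$$\mathbb P\big(\beta/2\le|T|\le3\beta/2\big)\ge\mathbb P\big(\beta/2\le|s^\top g|\le\beta\big)-(2/3)^m\ge c\beta m^{-3/2},$$

where we used $\beta\ge2^{-3\sqrt m}$. On the event on the left, $A(\zeta)=A(T)\ge1/8$. Its probability under $P_s$ is therefore at least $cn\beta m^{-3/2}$. On this event, $|\eta^\star|\ge3/4$ whenever the two responses differ, which has probability $1/2$. □

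Given good secrets $s_1,\dots,s_J$, define an instance as follows. A prompt is $(j,\theta)$, where $j$ is uniform on $[J]$ and $\theta\sim P_{s_j}$. The representation, padded with zeros to dimension $d$, is

$$x=\frac1{m+1}\,e_j\otimes(\theta,v)^{\otimes2}.$$

It has norm at most $1$. In block $j$, the true reward is the positive part of the quadratic form $v^2-(s_j^\top\theta/\beta-v)^2$. The reward over all blocks is therefore one neuron $(w^{\star\top}x)_+$, with values in $[0,1]$ and

$$\|w^\star\|_2\le\sqrt J\,(m+1)\cdot3m^3\beta^{-2}\le n^8.$$

Thus the instance belongs to $\mathcal I(d,n^8,1)$.

### B.2 Proof of the main theorem

*Proof of Theorem 1.* Since $J\ge d/m^4$, it suffices to rule out an efficient estimator with worst-case expected risk at most $\varepsilon m^{-2}$ for all large $m$. Suppose one exists, and clip its predictions to $[-1,1]$. We construct an LWE distinguisher for the power of two $q\in[n^{11},2n^{11})$.

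**Part 1. The distinguisher.** Given a challenge sample $(a,b)$ with entries in $\{0,\dots,q-1\}$, draw $U$ and $U'$ uniformly from $[0,1]^m$ and $[0,1]$. Set

$$g=2(a+U)/q-\mathbf 1,\qquad z=2(b+U')/q\bmod1.$$

Then $g$ is uniform on the cube. For uniform challenges, $z$ is uniform and independent of $g$. For LWE challenges,

$$z=s^\top g+e'\bmod1,\qquad e'=2(e+U'-s^\top U)/q.$$

Choose $j_0$ uniformly from $[J]$. Generate prompts in block $j_0$ by running the prompt sampler on challenge samples, and give their responses the surrogate rewards. For every other block, draw a secret from $\chi_m^{\otimes m}$ and use noiseless inputs and true rewards. From these rewards, generate $n_{\mathrm w}$ within-prompt and $n_{\mathrm c}$ cross-prompt Bradley–Terry comparisons. Train the estimator on them to obtain $\widehat\eta$.

Let $\Omega=\mathbb E[Y\widehat\eta(x,x')]$ for a fresh simulated within-prompt comparison from block $j_0$. Using $O(m^4/\varepsilon^2)=O(n^5)$ such comparisons, estimate $\Omega$ to accuracy $\varepsilon m^{-2}/3$ with probability $0.99$. Answer "LWE" if the estimate exceeds $\varepsilon m^{-2}/2$.

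An accepted prompt uses at most $e^3n$ samples in expectation. Stopping after $n^7$ samples therefore changes the outcome with probability $o(1)$, and makes the running time polynomial in $n$.

**Part 2. Uniform challenges.** Here $\zeta$ is symmetric and independent of $\theta$. This remains true after acceptance, because $A$ is even. For responses $v,v'$, the mean label given $\zeta$ is

$$G_{v,v'}(\zeta)=\tanh\big(\{F(v\zeta/\beta)-F(v'\zeta/\beta)\}/2\big),$$

which is odd in $\zeta$. Thus $\Omega=0$, and the distinguisher answers "LWE" with probability at most $0.01+o(1)$.

**Part 3. Removing the LWE error.** With probability $1-o(1)$, all $J$ secrets are good and all errors satisfy $|e|\le m$. Indeed, each of these $n^{O(1)}\le2^{O(\sqrt m)}$ events fails with probability $e^{-\Omega(m)}$. On their intersection, $|e'|\le2n/q$.

The acceptance and label probabilities are $O(1/\beta)$-Lipschitz functions of $z$ on the circle, and are constant near $z=\pm1/2$. The entire run can therefore be coupled to a run with $e'=0$. The coupling fails with probability $O(n^7\cdot n/(q\beta))=o(1)$. From now on we assume good secrets and noiseless inputs.

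**Part 4. The training distribution.** Condition on the secrets and on $j_0$. The simulated prompts and responses have exactly the law of the instance in Section B.1. Given them, the labels are independent. We compare their probabilities with the true ones.

- For a within-prompt comparison, the difference is at most $4\varepsilon/n$, by Lemma 2(b) applied to $G_{v,v'}$.
- A cross-prompt comparison involves block $j_0$ with probability at most $2/J$. In that case the difference is at most $16m\varepsilon$, by Lemma 2(a). Otherwise it is zero.

The true probabilities lie in $[1/4,3/4]$. Bounding each Bernoulli Kullback–Leibler divergence by the chi-square divergence, the total is at most

$$C\Big(\frac{n_{\mathrm w}\varepsilon^2}{n^2}+\frac{n_{\mathrm c}m^2\varepsilon^2}J\Big)\le Cm^{-2}.$$

By Pinsker's inequality, the simulated and true training sets are at total variation distance $o(1)$.

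**Part 5. LWE challenges.** Let $\mathcal R_j$ be the risk conditional on block $j$, so that $\mathcal R=J^{-1}\sum_j\mathcal R_j$. The secrets and a true training set are independent of $j_0$. Markov's inequality and Part 4 therefore give $\mathcal R_{j_0}\le10\varepsilon m^{-2}$ with probability at least $0.9-o(1)$.

For $|t|\le1$, we have $t\tanh(t/2)\ge0.4t^2$ and $|\tanh(t/2)|\le|t|/2$. On the preceding event, Lemma 2(b) and the Cauchy–Schwarz inequality yield

$$\Omega\ge0.4V_s-\tfrac12\sqrt{V_s\mathcal R_{j_0}}-8\varepsilon/n\ge V_s/3\ge\varepsilon m^{-2}.$$

The last two steps use Lemma 3 and $n\ge m^2$. The distinguisher thus answers "LWE" with probability at least $0.89-o(1)$. Together with Part 2, this contradicts Assumption 1. □

*Proof of Corollary 1.* We turn the in-sample estimator into a predictor. Choose a uniform index $i\in[n]$ and a fair label. To predict at $(x,x')$, replace the $i$th training comparison by $(x,x')$ with that label, run the estimator, and return coordinate $i$.

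Each label has true probability at least $\sigma(-1)>1/4$. The modified data thus have likelihood ratio at most $2$ with respect to a true training set. The predictor's expected risk is consequently at most twice the expected in-sample error. Apply Theorem 1, and fix a design on which the conditional expected error is at least its average. □

## C PROOF OF THEOREM 2

The risk is always at most $4M^2$, so we may assume $\lambda\le1/90$.

### C.1 Technical lemma

**Lemma 4** (A good candidate)**.** *The first stage satisfies $\mathbb E\inf_{r\in\mathcal H}\mathbb E_x\{r(x)-r^\star(x)\}^2\le C_M\lambda$.*

*Proof.* Consider a run with $\psi(0)\le b\le\psi(0)+1/N$. Let $\kappa^\star$ equal $\psi^{-1}$ on $[\psi(0),\psi(M)]$, and extend it continuously by constants to $[0,1]$. Define

$$g_t(u)=\mathbf 1\{u>0\}\,\kappa^\star(G_t(u)).$$

This function is nondecreasing with values in $[0,M]$. Hence $r_t(x)=g_t(w_t^\top x)$ belongs to $\mathcal H$, and $r_t$ is independent of $x_t$. Put $u_t^\star=w^{\star\top}x_t$ and

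$$\Gamma_t=\begin{cases}1,&\text{cut},\\[2pt](y_t-p_t)(u_t^\star-u_t)/S_t,&\text{tilt with }u_t\le0,\\[2pt](y_t-p_t)\{u_t^\star-u_t+\kappa_t(p_t)-\kappa^\star(p_t)\}/(M+1),&\text{tilt with }u_t>0.\end{cases}$$

First, we bound the normalizing constant of a tilt. Work on the accuracy event of Section 2.3. Let $\bar u$ and $\tau$ be the mean and standard deviation of $w^\top x_t$ under $\pi_t$. The case $x_t=0$ is trivial, so assume $\tau>0$. In a tilt round, $\pi_t\{w^\top x_t>M+1\}\le1/4$. Lemma 1 then gives $\bar u\le M+1$ and

$$\frac14\ge\frac1e-\frac{M+1-\bar u}\tau.$$

Thus $\tau\le9(M+1-\bar u)$. By equation 2, $|u_t-\bar u|\le\lambda\tau\le\tau/90$, so $\tau\le10(M+1-u_t)\le10S_t$. Equation 3 now yields

$$\log\mathbb E_{\pi_t}\exp\{\lambda(y_t-p_t)(w^\top x_t-u_t)/S_t\}\le600\lambda^2+10\lambda^2.\tag{7}$$

Second, we bound $\sum_t\Gamma_t$ from above. Let $\mathcal B$ be the ball of radius $1/N$ around $w^\star$, so that $\log\pi_1(\mathcal B)=-d\log(2BN)=-\lambda^2N$. No cut removes any part of $\mathcal B$, because $u_t^\star\le M$. Each cut therefore increases $\log\pi_t(\mathcal B)$ by at least $1/16\ge\lambda$. By equation 7, each tilt changes it by at least

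$$\lambda(y_t-p_t)(u_t^\star-u_t)/S_t-\lambda/N-610\lambda^2.$$

Since $\pi_{N+1}(\mathcal B)\le1$, we obtain

$$\#\{\text{cuts}\}+\sum_{\text{tilts}}(y_t-p_t)(u_t^\star-u_t)/S_t\le611\lambda N+1.\tag{8}$$

The Hilbert space of the kernel $k$ has squared norm $\|\kappa\|^2=\kappa(0)^2+\int_0^1(\kappa')^2$. Thus $\|\kappa^\star\|^2\le M/\mu_M$, and $k(p,p)\le2$. Expanding $\|\kappa_{t+1}-\kappa^\star\|^2$ and summing over $t$ gives

$$\sum_{\text{tilts},\,u_t>0}(y_t-p_t)\{\kappa_t(p_t)-\kappa^\star(p_t)\}\le\sqrt N\Big(\frac M{2\mu_M}+1\Big).\tag{9}$$

When $u_t>0$ we have $S_t=M+1$. Equations 8 and 9 therefore give $\sum_t\Gamma_t\le C_M\lambda N$ on the accuracy event. We always have $\|\kappa_t\|_\infty\le2\sqrt N$ and $|\Gamma_t|\le3B+2\sqrt N+M$, so the complementary event contributes at most $C_M$ in expectation. Hence

$$\mathbb E\sum_{t=1}^N\Gamma_t\le C_M\lambda N.\tag{10}$$

Third, we bound each $\Gamma_t$ from below in conditional expectation. Let $\mathbb E_t$ condition on the past, on $x_t$, and on the internal randomness used before $y_t$ is read. By equation 1, $\mathbb E_ty_t=p^\star:=\psi(r^\star(x_t))$. We claim that

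$$\mathbb E_t\Gamma_t\ge c_M\{r_t(x_t)-r^\star(x_t)\}^2-2/\sqrt N.\tag{11}$$

For a cut, this holds because both rewards lie in $[0,M]$. For a tilt, abbreviate $r^\star=r^\star(x_t)$ and consider two cases.

*Case $u_t\le0$.* Here $p_t=b$ and $r_t(x_t)=0$. The ratio $D=(u_t^\star-u_t)/S_t$ is at most $1$. Since $0\le b-\psi(0)\le1/N$,

$$\mathbb E_t\Gamma_t=(p^\star-b)D\ge\{p^\star-\psi(0)\}D-1/N.$$

If $r^\star=0$, the first term vanishes. If $r^\star>0$, then

$$D=\frac{r^\star+|u_t|}{M+1+|u_t|}\ge\frac{r^\star}{M+1},\qquad p^\star-\psi(0)\ge\mu_Mr^\star.$$

Either way, equation 11 follows.

*Case $u_t>0$.* Put $\rho=\kappa^\star(p_t)=r_t(x_t)$. Then

$$(M+1)\,\mathbb E_t\Gamma_t=(p^\star-p_t)(u_t^\star-\rho)+(p^\star-p_t)\{\kappa_t(p_t)-u_t\}.$$

For the first term, note that $p_t\ge b\ge\psi(0)$. Therefore $p_t\ge\psi(\rho)$, with equality when $\rho<M$.

- If $r^\star>\rho$, then $u_t^\star=r^\star$ and $p^\star-p_t\ge\mu_M(r^\star-\rho)$.
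- If $r^\star\le\rho$, then $p_t-p^\star\ge\mu_M(\rho-r^\star)$ and $\rho-u_t^\star\ge\rho-r^\star$.

So the first term is at least $\mu_M(r^\star-\rho)^2$.

By continuity of $\kappa_t$, the second term is zero except in two situations.

- If $p_t=1$ and $\kappa_t(1)<u_t$, it is nonnegative.
- If $p_t=b$ and $\kappa_t(b)>u_t$, it is at least $-2/\sqrt N$. This holds because $p^\star-b\ge-1/N$ and $\kappa_t(b)-u_t\le2\sqrt N$.

This proves equation 11.

Finally, sum equation 11 over $t$ and use equation 10. Since $r_t$ is independent of $x_t$,

$$\mathbb E\,\frac1N\sum_{t=1}^N\mathbb E_x\{r_t(x)-r^\star(x)\}^2\le C_M\lambda.$$

The infimum over $\mathcal H$ is at most this average. □

### C.2 Proof of the main theorem

*Proof of Theorem 2.* Condition on the first stage, which is independent of the second half of the data. Fix $w\in\mathcal W$. On the $2N$ remaining representations, each function $g(w^\top\cdot)\in\mathcal H$ is $M$ times a convex combination of indicators of upper level sets of $w^\top x$. Over all $w$, there are at most $N^2(2N+1)$ such indicator vectors.

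Apply symmetrization, contraction for the $1$-Lipschitz loss, and the maximal inequality for finitely many Rademacher sums. The expected uniform deviation of the empirical loss over $\mathcal H$ is then at most $C_M\sqrt{\log(2N)/N}\le C_M\lambda$.

Thus the expected excess loss of $\widehat r$ exceeds the best in $\mathcal H$ by at most $C_M\lambda+1/N$. By Lemma 4 and the upper bound in equation 4, it is at most $C_M\lambda$ overall. The lower bound in equation 4, followed by equation 5, gives $\mathbb E\,\mathcal R(\Delta\widehat r)\le C_M\lambda$. □

## D PROOF OF THEOREM 3

*Proof.* We use the pairwise-correlation method (Feldman et al., 2017). Let $m$ be a large multiple of $4$, and put $q=2^{m/4}$ and $K=\lceil3\sqrt m\rceil+1$. Let $\nu$ be the law of $\xi\in\mathbb Z^m$ with independent coordinates of mass function $\omega(j)=(q-|j|)_+/q^2$. Each coordinate is centered, is uniform modulo $q$, and has variance at most $q^2/6$.

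**Part 1. The instances.** For $I\subset[m]$ with $|I|=m/2$, put $T_I=\sum_{i\in I}\xi_i$. The prompt has law $\nu$ conditioned on $T_I\equiv\pm1\pmod q$. The response $v$ is uniform on $\{-1,+1\}$, and the reward is

$$r_I(\xi,v)=\Big(1-\prod_{|k|\le K}(T_I-kq-v)^2\Big)_+=\mathbf 1\{T_I=kq+v\text{ for some }|k|\le K\}.$$

The second equality holds because the product is an integer.

Let $d=(m+2)^{4K+2}$ and $x=d^{-1/2}(\xi/q,v,1)^{\otimes(4K+2)}$. Then $\|x\|_2\le1$, and $r_I$ is one neuron with $\log\|w^\star\|_2=O(m^{3/2})$. Since $\log d\asymp\sqrt m\log m$, the instance lies in $\mathcal I(d,B,1)$. Also $\sqrt q\ge Q$ when $c$ is small enough.

Fix $i\in I$. Because $\xi_i$ is uniform modulo $q$, the conditioning does not change the joint law of the other coordinates. Chebyshev's inequality gives

$$\mathbb P(|T_I|>Kq)\le\mathbb P\big(|T_I-\xi_i|>(K-1)q\big)\le0.01.$$

When $|T_I|\le Kq$, exactly one of the two responses has reward $1$. Thus $\eta^\star\in\{0,\pm1\}$ and $0.495\le\mathbb E(\eta^\star)^2\le0.5$.

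**Part 2. Correlations.** Under the reference law $\mathbb P_0$, let $\xi\sim\nu$ and let $v,v',Y$ be independent uniform signs. The likelihood ratio $L_I$ of instance $I$ satisfies

$$L_I-1=f_I(\xi)+\tanh(1/2)\,Y\,\frac{v-v'}2\,h_I(\xi),$$

where

$$f_I=\frac q2\mathbf 1\{T_I\equiv\pm1\}-1,\qquad h_I=\frac q2\{r_I(\xi,1)-r_I(\xi,-1)\}.$$

Cross terms between the two parts vanish on averaging over $Y$, and $\mathbb E_0(L_I-1)^2\le q$.

For $I\ne I'$, choose $i\in I\setminus I'$ and $i'\in I'\setminus I$. Averaging over $\xi_i$ shows that $\mathbb E_0f_If_{I'}=0$. With $u=T_I-\xi_i$,

$$|\mathbb E_{\xi_i}h_I|=\frac q2\Big|\sum_{|k|\le K}\{\omega(kq+1-u)-\omega(kq-1-u)\}\Big|\le\frac3q,$$

since at most three terms are nonzero and each has magnitude at most $2/q^2$. The same bound holds for $\mathbb E_{\xi_{i'}}h_{I'}$. Conditional on the remaining coordinates, $h_I$ and $h_{I'}$ are independent. Hence $|\mathbb E_0(L_I-1)(L_{I'}-1)|\le9/q^2$.

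There are $\mathcal N=\binom m{m/2}\ge q^3$ instances. The Gram matrix of the functions $L_I-1$ has operator norm at most $q+9\mathcal N/q^2$. Every $\varphi$ with $|\varphi|\le1$ therefore satisfies

$$\frac1{\mathcal N}\sum_I(\mathbb E_I\varphi-\mathbb E_0\varphi)^2\le\frac{10}{q^2}.\tag{12}$$

**Part 3. The oracle.** Let the oracle answer $\mathbb E_0\varphi$ whenever that answer is valid. Fix the algorithm's randomness, and consider the run in which every answer is $\mathbb E_0\varphi$. Clip its output $\widehat\eta$ to $[-1,1]$, and append the query $Y\widehat\eta$, whose reference mean is zero.

By equation 12 and a union bound, all these answers are within $q^{-1/2}\le1/Q$ of the truth for all but a fraction $10(Q+1)/q=o(1)$ of the instances. On the remaining instances the algorithm follows this run, and

$$\tanh(1/2)\,|\mathbb E_I[\eta^\star\widehat\eta]|=|\mathbb E_I[Y\widehat\eta]|\le q^{-1/2}.$$

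Its risk there is at least $\mathbb E_I(\eta^\star)^2-2\,\mathbb E_I[\eta^\star\widehat\eta]\ge0.495-o(1)$. Averaging over the instances and the algorithm's randomness gives an instance with expected risk at least $0.49$. □
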